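# Separable Convex Optimization over a Polytope with a Nearly Linear Number of Function Evaluations and Small Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $n$ univariate convex functions, given by exact evaluation oracles, is to be minimized over a polytope $\{x \mid Ax\ge b\}$ with integer data. The polytope lies in a known cube of side $B$, and a bound $\Delta$ on the subdeterminants of $A$ is known. Hochbaum and Shanthikumar find a point within distance $\epsilon$ of an optimal solution with $\log_2(B/2\epsilon)$ linear programs in $8n^2\Delta$ variables and $O(n^2\Delta\log(B/\epsilon))$ evaluations. For $\epsilon\le1$ and $\Lambda=\log_2(4n\Delta B/\epsilon)$, we give a deterministic algorithm that uses $O(n\Lambda)$ linear programs in $O(n)$ variables and $O(n\Lambda)$ evaluations in all. Neither count depends on the function values. The evaluation bound is smaller by a factor of $n$ than that of cutting plane methods. For $n\ge3$ and $\epsilon\le B/12$ it is optimal, up to a constant factor, among deterministic algorithms. If $A$ is totally unimodular, $O(n\log 2B)$ evaluations yield an exact integer optimum. A variant for $m$ constraints uses $O(m+n\Lambda)$ linear programs whose data are integers of $O(\Lambda+\log m)$ bits.

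Key Words and Phrases: Nonlinear optimization, oracle complexity, proximity results, scaling algorithms

## 1. Introduction

Our subject is the problem
$$\text{Min}\Big\{F(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ Ax\ge b\Big\},$$
in continuous or integer variables. Each $f_i:R\to R$ is convex, $A$ is an integer $m\times n$ matrix, and $b$ is integer. The polytope $\{x\mid Ax\ge b\}$ is nonempty and lies in a given cube $x^0+[0,B]^n$, with $x^0$ and $B\ge1$ integer. We are also given an integer $\Delta\ge1$ that bounds the absolute values of the subdeterminants of $A$. A feasible point is *$\epsilon$-accurate* if it is within $l_\infty$-distance $\epsilon$ of an optimal solution. Throughout,
$$0<\epsilon\le1,\qquad \Lambda=\log_2(4n\Delta B/\epsilon).$$

Hochbaum and Shanthikumar [10] obtain an $\epsilon$-accurate solution from $\log_2(B/2\epsilon)$ linear programs. In each of them, every $f_i$ is replaced by $8n\Delta$ linear pieces. They point out that the resulting dependence on $\Delta$ is only pseudopolynomial. We prove the following.

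(1) A constant number of pieces per variable suffices, whatever the value of $\Delta$, if $O(n\Lambda)$ linear programs are solved.

(2) All these programs together need only $O(n\Lambda)$ evaluations of individual functions $f_i$. For $n\ge3$ and $\epsilon\le B/12$, every deterministic algorithm needs $\Omega(n\Lambda)$.

(3) With $O(m+n\Lambda)$ linear programs, all their data can be made short integers, even when the function values are arbitrary real numbers.

Thus the constrained problem requires, up to a constant factor, as many evaluations as $n$ unrelated bisections carried to precision $\epsilon/(n\Delta)$.

The $8n\Delta$ pieces in [10] serve to guarantee that a shrinking box always contains an optimal solution. We give up this guarantee. Each variable has its own interval, which may miss the optimum and may grow again. A potential function bounds the total cost of such mistakes.

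### 1.1 Literature Review

Meyer [14] proposed convergent methods that use two linear segments per variable. Polynomial algorithms for network flows and for unimodular spaces are due to Minoux [15] and to Karzanov and McCormick [13]. Hochbaum [9] gives nearly linear algorithms, and lower bounds, for allocation problems. Chubanov [1] handles arbitrary linear constraints with polynomially many calls to a solver for linear inequalities, measuring accuracy in the objective value. For explicit quadratic objectives, exact algorithms were given by Végh [17] for flows and recently by Cui, Li and Miao [4] for general integer matrices.

Polynomial dependence on $\log\Delta$ is not in itself new. It follows by applying the ellipsoid method [8] to a fine piecewise linear approximation. The best cutting plane bounds known to us that do not depend on the function values are those of Jiang [11]; see [12] for a faster implementation with integral minimizers. In our setting they amount to order $n\Lambda$ separation calls if exponential time is allowed, and more in polynomial time. A subgradient involves all $n$ functions, so this gives order $n^2\Lambda$ evaluations.

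The closest result on oracle complexity is that of Dong, Jiang, Lee, Padmanabhan and Ye [6]. They minimize a sum of $L$-Lipschitz convex functions, each of a few variables, and query only selected summands. For $n$ summands of bounded dimension and a domain of radius $R$, they reach objective error $\delta LR$ with $O(n\log(n/\delta))$ subgradient queries. A small objective error does not imply a small distance to an optimum. Even after discretization, the required $\delta$ depends on the function values and has no lower bound in terms of $n,\Delta,B,\epsilon$. Our bounds concern distance and involve only these parameters. We share with [6] the idea of querying a function only when a potential pays for the query, but use no barriers or volumes.

Our rule for shrinking and enlarging intervals is akin to trust region rules and to binary search with backtracking [7]. Section 5 adapts the rounding and projection ideas of Tardos [16].

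### 1.2 A Complexity Model

An *evaluation* returns the exact value $f_i(t)$ for one index $i$ and one rational $t$. Arithmetic operations and comparisons have unit cost.

Let $T(k,m,\Delta)$ bound the time to find basic optimal primal and dual solutions of
$$\text{Min}\{cz\mid A'z\ge b',\ 0\le z\le d\}.$$
Here there are at most $k$ variables and $m$ rows, $A',b',d$ are integer, and the subdeterminants of $A'$ are bounded by $\Delta$. Unlike [10], we allow upper bounds other than 1. By [16], $T$ can be taken polynomial in $k$, $m$ and $\log\Delta$. Let $TI(k,m,A')$ bound the time to solve such a problem in 0–1 variables. Both bounds include reading the input. The matrix $A^k$ consists of $k$ copies of each column of $A$.

### 1.3 Overview of Algorithm

Variable $i$ has a center $c_i$ and a width $w_i$. We interpolate $f_i$ at the ends of its range and at a constant number of points near $c_i$, spaced about $w_i$ apart. The dual solution of the resulting linear program selects one interpolation point for each variable. If that point is near $c_i$, the variable proposes to move its center there and halve its width. Otherwise it proposes to double its width.

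An individual proposal may be harmful. However, the dual solution also supplies fractions $\theta_i\in[0,1]$, the largest equal to 1. Carrying out the fraction $\theta_i$ of each proposal decreases
$$\sum_{i=1}^n\Big(\log_2w_i+\frac{|x_i^*-c_i|}{5w_i}\Big)$$
by $\Omega(\sum_i\theta_i)$, where $x^*$ is an unknown optimum of a discretized problem. This bounds the number of iterations. It also bounds the number of evaluations, because a variable that moves little reuses its old function values.

**THEOREM 1.1.** *An $\epsilon$-accurate solution of the continuous problem can be found deterministically with $O(n\Lambda)$ evaluations and at most $10n\Lambda+1$ linear programs, each using at most $58$ copies of every column of $A$. The running time is $O(n\Lambda)\,T(58n,m,\Delta)$.*

The bound in [10] is $\log_2(B/2\epsilon)\,T(8n^2\Delta,m,\Delta)$. We solve more programs, but their total number of variables is $O(n^2\Lambda)$ in place of order $n^2\Delta\log(B/\epsilon)$. If $T$ grows as $k^a$ with $a\ge1$, the time saved is a factor $n^{a-1}\Delta^a$, up to a constant and the ratio of the logarithms.

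**THEOREM 1.2.** *If $A$ is totally unimodular, an optimal integer solution can be found with $O(n\log2B)$ evaluations in time $O(n\log2B)\,T(58n,m,1)$. For general $A$, the integer problem can be solved with $O(n\log 2B+n^2\Delta)$ evaluations in time*
$$O(n\log2B)\,T(58n,m,\Delta)+TI(2n^2\Delta,m,A^{2n\Delta}).$$

**THEOREM 1.3.** *An $\epsilon$-accurate solution can also be found with $O(n\Lambda)$ evaluations and $O(m+n\Lambda)$ linear programs that have $O(m)$ variables, columns taken from $A$ and $\pm I$, and integer data of $O(\Lambda+\log m)$ bits. The further work per program is $O(1)$ Gaussian eliminations of order $O(m)$ and $O(m(m+\Lambda))$ operations.*

**THEOREM 1.4.** *Let $n\ge3$, let $\Delta,B\ge1$ be integers, and let $\epsilon\le B/12$. There is a polytope in $[0,B]^n$, with integer data and largest subdeterminant $\Delta$, on which every deterministic algorithm for $\epsilon$-accurate solutions makes $\Omega(n\Lambda)$ evaluations in the worst case. For the integer problem on the cube $[0,B]^n$, every deterministic algorithm makes at least $n\log_4(B/3)$ evaluations in the worst case.*

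Section 2 introduces the discretized problem and its dual, and Section 3 proves the proximity results. Theorems 1.1 and 1.2 are proved in Section 4, Theorem 1.3 in Section 5, and Theorem 1.4 in Section 6.

## 2. Problem Statement

After a change of scale, made in Section 4, we face the *grid problem*
$$\text{(GP)}\qquad \Phi^*=\text{Min}\Big\{\Phi(x)=\sum_i\varphi_i(x_i)\ \Big|\ x\in P\Big\},\qquad P=\{x\mid Ax\ge b\}\subseteq[0,N]^n .$$
Here $P$ is nonempty, $b$ is integer, and $N\ge4$ is a power of two. Each $\varphi_i$ is convex, is affine between consecutive integers, and can be evaluated at integers. For the analysis, fix an optimal solution $x^*$ of (GP). It need not be integer.

For each $i$, let $G_i\subseteq\{0,\dots,N\}$ contain $0$ and $N$. Let $U_i$ be the piecewise linear interpolant of $\varphi_i$ on $G_i$, and put $U(x)=\sum_iU_i(x_i)$. Convexity gives $U\ge\Phi$ on $[0,N]^n$. Denote the slopes and lengths of the pieces of $U_i$ by $\gamma_{ij}$ and $d_{ij}$, and the columns of $A$ by $a_i$. With $x_i=\sum_jz_{ij}$, minimizing $U$ over $P$ is the linear program [5]
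$$\text{(LP-}G)\qquad\text{Min}\Big\{\sum_i\varphi_i(0)+\sum_{i,j}\gamma_{ij}z_{ij}\ \Big|\ \sum_{i,j}a_iz_{ij}\ge b,\ 0\le z_{ij}\le d_{ij}\Big\}.$$
Its dual is to maximize, over $\pi\ge0$, the concave function
$$\begin{aligned}D_G(\pi)&=\pi\cdot b+\sum_i\Big(\varphi_i(0)+\sum_jd_{ij}\min\{0,\gamma_{ij}-a_i\cdot\pi\}\Big)\\&=\pi\cdot b+\sum_i\min_{t\in G_i}\big(\varphi_i(t)-(a_i\cdot\pi)t\big).\end{aligned}\tag{2.1}$$
Write $D$ for this function when every $G_i=\{0,\dots,N\}$. Then
$$D\le D_G,\qquad \max D_G=\min_PU\ge\Phi^*=\max D.\tag{2.2}$$

**LEMMA 2.1.** *If $\pi$ maximizes $D_G$ and $D(\pi)=D_G(\pi)$, then every optimal solution of (LP-$G$) gives an optimal solution $x$ of (GP).*

PROOF. We have $\Phi(x)\le U(x)=D_G(\pi)=D(\pi)\le\Phi^*$. □

For any $\pi\ge0$, let $u_i\in G_i$ attain the $i$th minimum in the second line of (2.1), and define
$$g_i(t)=\varphi_i(t)-\varphi_i(u_i)-(a_i\cdot\pi)(t-u_i).$$
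This function is convex, vanishes at $u_i$, and is nonnegative on $G_i$. For $\delta\ge0$, call $\pi\ge0$ *$\delta$-admissible* if $D_G(\pi)\ge\Phi^*-\delta$. By (2.2), a maximizer of $D_G$ is $0$-admissible.

**LEMMA 2.2.** *We have $D(\pi)=D_G(\pi)+\sum_i\min_{[0,N]}g_i$. If $\pi$ is $\delta$-admissible, then $\sum_ig_i(x_i^*)\le\delta$.*

PROOF. The identity follows from (2.1), because $g_i$ attains its minimum at an integer. Moreover,
$$\sum_ig_i(x_i^*)=\Phi^*-D_G(\pi)-\pi\cdot(Ax^*-b)\le\delta.\qquad\square$$

## 3. Proximity Results

### 3.1 Preliminaries

Unmarked norms are $l_\infty$-norms. We use the standard cone decomposition of [3], which also underlies [10].

**LEMMA 3.1.** *Let $C$ be an integer matrix with $k$ columns and subdeterminants bounded by $\Delta$. Every $d\in R^k$ is a sum of at most $k$ terms $\alpha_jv^j$, where $\alpha_j>0$ and $v^j$ is a nonzero integer vector with $\|v^j\|\le\Delta$. Each entry of $v^j$ is zero or has the sign of the corresponding entry of $d$, and the same holds for $Cv^j$ and $Cd$.*

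PROOF. The sign conditions define a pointed cone containing $d$. By Cramer's rule, its extreme rays have integer generators of norm at most $\Delta$. Apply Carathéodory's theorem. □

### 3.2 Primal and Dual Proximity

The next result is Theorem 3.8 of [10] with $n\Delta$ in place of $2n\Delta$. We give a direct proof that does not require $P$ to contain an integer point.

**THEOREM 3.2.** *Suppose each $\varphi_i$ interpolates a convex function $f_i$ at the integers. For every minimizer $\hat x$ of $\Phi$ on $P$, there is a minimizer $\bar x$ of $F$ on $P$ with $\|\bar x-\hat x\|\le n\Delta$.*

PROOF. Choose the minimizer $\bar x$ nearest to $\hat x$ in the $l_1$-norm. Write $\bar x-\hat x=\sum_j\alpha_jv^j$ by Lemma 3.1 with $C=A$. It suffices to show that every $\alpha_j\le1$.

Suppose $\alpha_j>1$, let $v=v^j$, and let $\tau>0$ be small. The sign conditions imply that $\hat x+\tau v$ and $\bar x-\tau v$ lie in $P$. If $v_i>0$, then $\bar x_i>\hat x_i+1$. Hence $[\bar x_i-\tau v_i,\bar x_i]$ lies to the right of $\lfloor\hat x_i\rfloor+1$, and convexity gives
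$$f_i(\bar x_i)-f_i(\bar x_i-\tau v_i)\ge\varphi_i(\hat x_i+\tau v_i)-\varphi_i(\hat x_i).$$
The same inequality holds by symmetry if $v_i<0$, and trivially if $v_i=0$. Summing,
$$F(\bar x)-F(\bar x-\tau v)\ge\Phi(\hat x+\tau v)-\Phi(\hat x)\ge0.$$
So $\bar x-\tau v$ is a minimizer nearer to $\hat x$, a contradiction. □

The dual counterpart is needed only in Section 5.

**THEOREM 3.3.** *Let $E$ be $D$ or any $D_G$. For every $\pi\ge0$ there is a maximizer $\hat\pi\ge0$ of $E$ with $\|\pi-\hat\pi\|\le\Delta\,(E(\hat\pi)-E(\pi))$.*

PROOF. Choose the maximizer $\hat\pi$ nearest to $\pi$ in the $l_1$-norm, and write $\pi-\hat\pi=\sum_j\alpha_jv^j$ by Lemma 3.1 with $C=A^T$. By (2.1), $E(\pi)$ is $\pi\cdot b$ plus concave piecewise linear functions of the numbers $a_i\cdot\pi$, all with integer slopes. Hence the directional derivative $E'(\hat\pi;v^j)$ is an integer. It is negative, since a small step along $v^j$ preserves nonnegativity and approaches $\pi$.

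For fixed $i$, no two of the numbers $a_i\cdot v^j$ have opposite signs, so the directional derivatives add. By concavity,
$$E(\pi)-E(\hat\pi)\le\sum_j\alpha_jE'(\hat\pi;v^j)\le-\sum_j\alpha_j\le-\|\pi-\hat\pi\|/\Delta.\qquad\square$$

## 4. Algorithms and Complexity

We first describe one variable and omit its index. Its *state* is a pair $(c,w)$ with $0\le c\le N$ and $1\le w\le N/4$. The initial state is $(N/2,N/4)$. Let $h$ be the power of two with $h\le w<2h$, and put
$$G=\{0,N\}\cup\{t\in hZ\cap[0,N] : |t-c|\le28h\}.\tag{4.1}$$
This set consists of at most 59 multiples of $h$, so it gives at most 58 pieces.

Given $\pi\ge0$, take $u$ and $g$ from Section 2. We define a *weight* $\mu$ and a *proposal* $(\tilde c,\tilde w)$ in three cases.

(a) If $|u-c|\le26h$ and $h=1$, let $\mu=0$ and $(\tilde c,\tilde w)=(c,w)$.

(b) If $|u-c|\le26h$ and $h\ge2$, let $\sigma$ be the least value of $g(t)/(2h)$ over $t\in\{u-2h,u+2h\}\cap[0,N]$. This set is nonempty because $4h\le N$. Let $\mu=5\sigma w/2$ and $(\tilde c,\tilde w)=(u,w/2)$.

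(c) If $|u-c|>26h$, let $s$ and $s'$ be the multiples of $h$ in $[c-26h,c+26h]$ that are nearest and second nearest to $u$. Let $\sigma=(g(s')-g(s))/h$, $\mu=10\sigma w$ and $(\tilde c,\tilde w)=(c,2w)$.

Only values of $\varphi$ on $G$ are used. The proposal is again a state. Indeed, $w\ge2$ in case (b), while in case (c) we have $26h<N$ and hence $2w<4h<N/4$.

Define
$$\psi(c,w;t)=\log_2w+\frac{|t-c|}{5w}.$$
The following lemma is the central step. It says that a proposal can harm $\psi$ only at points $t$ where $g$ is correspondingly large.

**LEMMA 4.1.** *We have $\mu\ge0$, and there is a function $\lambda\ge-N$ on $[0,N]$ such that, for all $t\in[0,N]$,*
$$g(t)\ge\mu\lambda(t)\qquad\text{and}\qquad\psi(\tilde c,\tilde w;t)-\psi(c,w;t)\le\lambda(t)-\tfrac15 .$$

PROOF. In cases (a) and (b), those of the points $u\pm h$, $u\pm2h$ that lie in $[0,N]$ belong to $G$, so $g$ is nonnegative at them.

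*Case (a).* The convex function $g$ is affine between consecutive integers, so it is minimized at $u$. Thus $g\ge0$, and we take $\lambda=1/5$.

*Case (b).* Here $\sigma\ge0$. By symmetry, suppose $g(u+2h)=2h\sigma$. We claim that on $[0,N]$,
$$g(t)\ge\sigma(|t-u|-2h).\tag{4.2}$$
There are four ranges, and in each we use convexity.

- If $|t-u|\ge2h$, then $g(t)\ge\sigma|t-u|$.
- If $h\le|t-u|\le2h$, then $g(t)\ge0$.
- If $u-h\le t\le u$, extending the chord over $[u,u+2h]$ gives $g(t)\ge-\sigma h$.
- If $u\le t\le u+h$, extend the chord over $[u+h,u+2h]$, whose slope is at most $2\sigma$. This gives $g(t)\ge-2\sigma(u+h-t)$.

Each bound implies (4.2) on its range. Take
$$\lambda(t)=\frac{2|t-u|}{5w}-\frac45 .$$
Then $\mu\lambda(t)=\sigma(|t-u|-2w)\le g(t)$. The change in $\psi$ is at most $-1+2|t-u|/(5w)=\lambda(t)-1/5$.

*Case (c).* By symmetry, suppose $u<c$. Then $u<s<s'=s+h<c-24h$, and $s,s'\in G$. Since $g(u)=0\le g(s)$, the function $g$ is nondecreasing on $[s,N]$. Hence $\sigma\ge0$.

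We have $g(t)\ge\sigma(t-s')$ throughout $[0,N]$. On $[s,s']$ this holds because $g\ge0$ there, and elsewhere it follows by extending the chord over $[s,s']$. Therefore
$$g(t)\ge\sigma(t-c+24h)\ge\sigma(12w-|t-c|).$$
Take
$$\lambda(t)=\frac65-\frac{|t-c|}{10w}.$$
Then $g\ge\mu\lambda$, and the change in $\psi$ equals $1-|t-c|/(10w)=\lambda(t)-1/5$.

In all cases $\lambda\ge-N$, since $w\ge1$. □

Now let each variable have its own state, set $G_i$, weight and proposal. States change only through the following procedure.

**Procedure Test$(\pi,\delta)$**

1. Compute the weights and proposals for $\pi$. Let $\bar\mu=\max_i\mu_i$.
2. If $\bar\mu\le10\delta$, the test *fails* and nothing changes.
3. Otherwise the test *succeeds*. For every $i$, put $\theta_i=\mu_i/\bar\mu$ and define the new state $(c_i',w_i')$ by
$$\Big(\frac1{w_i'},\frac{c_i'}{w_i'}\Big)=(1-\theta_i)\Big(\frac1{w_i},\frac{c_i}{w_i}\Big)+\theta_i\Big(\frac1{\tilde w_i},\frac{\tilde c_i}{\tilde w_i}\Big).\tag{4.3}$$

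Explicitly, in cases (b) and (c) respectively,
$$(c',w')=\Big(c+\frac{2\theta(u-c)}{1+\theta},\ \frac w{1+\theta}\Big),\qquad(c',w')=\Big(c,\ \frac w{1-\theta/2}\Big).\tag{4.4}$$
The new center and width lie between the old and the proposed ones, so they form a state.

**LEMMA 4.2.** *Consider any sequence of calls Test$(\pi,\delta)$ from the initial states, in which each $\pi$ is $\delta$-admissible for the current sets $G_i$.*

(i) *At most $10n\log_2N$ tests succeed.*

(ii) *Summed over all variables, $O(n\log N)$ distinct interpolation points and $O(n\log N)$ distinct slopes $\gamma_{ij}$ ever occur.*

(iii) *If a test fails, then $D(\pi)\ge D_G(\pi)-10nN\delta$.*

PROOF. (i) Let $\Psi=\sum_i\psi(c_i,w_i;x_i^*)$. Initially $\Psi\le n\log_2N$, and always $\Psi\ge0$. In the coordinates $(\xi,\zeta)=(1/w,c/w)$,
$$\psi=-\log_2\xi+|\xi t-\zeta|/5,$$
which is convex. By (4.3) and Lemmas 4.1 and 2.2, a successful test therefore changes $\Psi$ by at most
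$$\sum_i\theta_i\Big(\lambda_i(x_i^*)-\frac15\Big)\le\frac1{\bar\mu}\sum_ig_i(x_i^*)-\frac15\sum_i\theta_i\le\frac1{10}-\frac15\sum_i\theta_i\le-\frac1{10}\sum_i\theta_i .$$
The last step uses $\max_i\theta_i=1$. Hence
$$\sum_{\text{successful tests}}\ \sum_i\theta_i\le10n\log_2N.\tag{4.5}$$
Each successful test contributes at least 1 to this sum.

(ii) Divide the successive states of variable $i$ into *epochs*, according to the integer part of the sum of its values $\theta_i$ so far. By (4.5), all variables together have at most $n+10n\log_2N$ epochs.

By (4.4), a successful test changes $\ln w$ by at most $\theta$ and changes $c$ by at most $52\theta w$. In an epoch with first state $(c_0,w_0)$, it follows that
$$w_0/3\le w\le3w_0,\qquad|c-c_0|\le156w_0.$$
Apart from $0$ and $N$, all interpolation points of the epoch thus lie within $240w_0$ of $c_0$. They are multiples of the smallest $h$ of the epoch, which exceeds $w_0/6$. So an epoch has $O(1)$ points, and hence $O(1)$ slopes.

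(iii) Lemma 4.1 gives $g_i\ge-N\bar\mu\ge-10N\delta$. Apply Lemma 2.2. □

**Algorithm 4.1**

1. Give every variable the state $(N/2,N/4)$.
2. Form the sets (4.1) and evaluate each $\varphi_i$ on $G_i$, reusing the values obtained in its current epoch. Solve (LP-$G$), obtaining $x$ and an optimal dual solution $\pi$.
3. Call Test$(\pi,0)$. If it succeeds, go to Step 2. Otherwise output $x$.

**THEOREM 4.3.** *Algorithm 4.1 solves (GP) exactly, with $O(n\log N)$ evaluations and at most $10n\log_2N+1$ linear programs in at most $58n$ variables each.*

PROOF. Every $\pi$ tested is $0$-admissible, so both counts follow from Lemma 4.2. When the test fails, Lemma 4.2(iii) and (2.2) give $D(\pi)=D_G(\pi)$, and Lemma 2.1 applies. □

These counts do not depend on $A$ at all. Apart from solving the linear program and forming $A^T\pi$, an iteration takes $O(n)$ operations. In particular, each new $G_i$ is found with $O(1)$ operations, since $w$ changes by a factor of at most 2 and $c$ by at most $26h$.

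PROOF OF THEOREM 1.1. Let $k$ be the least power of two with $k\ge n\Delta/\epsilon$, and let $N$ be the least power of two with $N\ge\max\{4,kB\}$. Then $\log_2N\le\Lambda$. Substitute $x=x^0+x'/k$. The constraints become $Ax'\ge k(b-Ax^0)$, and they imply $x'\in[0,N]^n$.

Let $\varphi_i$ interpolate $t\mapsto f_i(x_i^0+t/k)$ at the integers, and run Algorithm 4.1. By Theorem 3.2, its output is within $n\Delta$ of an optimum of the scaled problem. In the original variables the distance is at most $n\Delta/k\le\epsilon$. □

PROOF OF THEOREM 1.2. Use the same construction with $k=1$, and let $\hat x$ be the output. The interpolant agrees with the objective at integer points. If $A$ is totally unimodular, the basic solution of the last linear program is integer, so $\hat x$ is an integer optimum.

For general $A$, we use Theorem 3.3(i) of [10]: for a separable convex objective, if the integer problem is feasible, then every continuous optimum is within $n\Delta$ of an integer optimum. Applied to $\Phi$, this confines each variable to at most $2n\Delta+1$ consecutive integers around $\hat x_i$. Evaluate the functions at these integers and introduce a 0–1 variable for each unit piece. The result is one 0–1 linear program with at most $2n\Delta$ copies of each column. □

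*Remark 4.4.* If the oracle returns rationals of polynomial length, Algorithm 4.1 with the solver of [16] is also polynomial in the bit model. The basic dual solutions, and hence the $\sigma_i$, then have length bounded by a fixed polynomial. If $\mu_j=\bar\mu$, each $\theta_i/w_i$ is a rational of such length times $1/w_j$. So (4.3) multiplies the vector $(1/w_i)_i$ by a matrix of polynomial length, and the widths and the $\theta_i$ retain polynomial length. So do the centers, each of which undergoes one affine map (4.4) per iteration.

## 5. Linear Programs with Short Integer Data

The costs in (LP-$G$) may be arbitrary real numbers. Applying the method of [16] would turn each of these programs into a sequence of programs with rounded costs. We now show that one such sequence can serve the whole run.

Raising any $b_j<-n\Delta N$ to $-n\Delta N$ does not change $P$. We may therefore assume $\|b\|\le n\Delta N$, and so $\|Ax-b\|\le2n\Delta N$ on $[0,N]^n$. Since $P$ is bounded, $m>n$. Put
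$$K=11mn\Delta N.$$

The *current forms* are the affine functions $p\mapsto p_j$ and $p\mapsto a_i\cdot p-\gamma_{ij}$ on $R^m$, where the $\gamma_{ij}$ are the slopes for the current sets $G_i$. Their linear parts are rows of $A^T$ or of the identity matrix. In particular, every form has Lipschitz constant at most $m\Delta$.

The algorithm keeps a vector $\pi^0\ge0$ and a radius $M>0$ such that
$$\text{some maximizer of }D\text{ is within distance }M\text{ of }\pi^0.\tag{5.1}$$
By Theorem 3.3, this holds for
$$\pi^0=0,\qquad M=1+\Delta N\sum_i\max\{|\varphi_i(1)-\varphi_i(0)|,\ |\varphi_i(N)-\varphi_i(N-1)|\}.$$
We start from these values and the initial states of Section 4.

**Algorithm 5.1**

1. Let $\delta=M/K^{11}$ and $Q=\{p\ge0:\|p-\pi^0\|\le2M\}$. Find $\pi\in Q$ with $D_G(\pi)\ge\max_QD_G-\delta$. Call Test$(\pi,\delta)$. If it succeeds, repeat Step 1.
2. If some current form $\ell$ has $K^2\delta<|\ell(\pi)|\le M$, replace $(\pi^0,M)$ by $(\pi,K\delta)$ and go to Step 1.
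3. Let $S$ be the set of current forms with $|\ell(\pi)|\le K^2\delta$. Choose a maximal subset $S_0\subseteq S$ with independent linear parts, and $|S_0|$ coordinates on which these parts form a nonsingular matrix. Alter $\pi$ in these coordinates to obtain $\pi''$ at which all forms of $S_0$ vanish. Let $\rho=\max_{\ell\in S}|\ell(\pi'')|$, with $\rho=0$ if $S$ is empty, and let $\pi'=\max\{\pi'',0\}$ componentwise. Call Test$(\pi',K^2\rho)$. If it succeeds, go to Step 1.
4. If $\rho>0$, replace $(\pi^0,M)$ by $(\pi',K^3\rho)$ and go to Step 1. If $\rho=0$, output a feasible solution of (LP-$G$) that satisfies complementary slackness with $\pi'$.

We record some estimates for Step 3. Cramer's rule gives $\|\pi''-\pi\|\le m\Delta K^2\delta\le K^3\delta$. It also shows that each $\ell\in S$ equals the constant $\ell(\pi'')$ plus a combination of the forms of $S_0$, with coefficients of absolute value at most $\Delta$. Hence
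$$\rho\le(1+m\Delta)\max_{\ell\in S}|\ell(p)|\quad\text{for every }p\in R^m.\tag{5.2}$$
Taking $p=\pi$ gives $\rho\le K^3\delta$.

Since Step 2 was passed, each current form outside $S$ exceeds $M$ in absolute value at $\pi$. A negative coordinate of $\pi''$ must therefore correspond to a form in $S$, and so $\|\pi'-\pi''\|\le\rho$. Together with $\pi\ge0$, this gives
$$\|\pi'-\pi\|\le K^3\delta,\qquad|\ell(\pi')|\le(1+m\Delta)\rho\le K\rho\quad(\ell\in S).\tag{5.3}$$

**LEMMA 5.1.** *Algorithm 5.1 maintains (5.1), and every tested vector is admissible for the tolerance with which it is tested.*

PROOF. Assume (5.1) on entering Step 1, and let $\pi^*$ be the maximizer it provides. Then $\pi^*\in Q$ and $D_G(\pi^*)\ge\Phi^*$, so $\pi$ is $\delta$-admissible.

If Test$(p,\delta')$ fails for a $\delta'$-admissible $p$, Lemma 4.2(iii) gives $D(p)\ge\Phi^*-11nN\delta'$. By Theorem 3.3, a maximizer of $D$ then lies within $K\delta'$ of $p$. This justifies the replacement in Step 2. It also justifies the one in Step 4, once we show that $\pi'$ is $K^2\rho$-admissible.

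Suppose, then, that Step 3 is reached. The test in Step 1 failed, so $D_G(\pi)\le\Phi^*+10nN\delta$, and hence
$$D_G\le\Phi^*+11nN\delta<\Phi^*+M/\Delta\quad\text{on }Q.\tag{5.4}$$
Apply Theorem 3.3 to $D_G$ and $\pi^*$. If the resulting maximizer were farther than $M$ from $\pi^*$, consider the point at distance $M$ from $\pi^*$ on the segment joining them. This point lies in $Q$, and by concavity its value is at least $\Phi^*+M/\Delta$, contradicting (5.4). So $Q$ contains a global maximizer of $D_G$. By Theorem 3.3 again, some maximizer $\hat\pi$ of $D_G$ lies within $\Delta\delta$ of $\pi$.

By (5.3) and $m\Delta K^3\delta<M$, every current form outside $S$ has the same nonzero sign at $\pi$, $\pi'$ and $\hat\pi$. Let $z$ be optimal for (LP-$G$), with associated point $x$. For every $p\ge0$, (2.1) gives
$$\max D_G-D_G(p)=\sum_jp_j(Ax-b)_j+\sum_{i,j}\Big[(\gamma_{ij}-a_i\cdot p)^+z_{ij}+(a_i\cdot p-\gamma_{ij})^+(d_{ij}-z_{ij})\Big].$$
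Each term is nonnegative and belongs to one current form. All terms vanish at $p=\hat\pi$, so those belonging to forms outside $S$ also vanish at $p=\pi'$. By (5.3), the remaining terms at $p=\pi'$ sum to at most $K\rho(2mn\Delta N+nN)\le K^2\rho$. Thus
$$D_G(\pi')\ge\max D_G-K^2\rho\ge\Phi^*-K^2\rho.\qquad\square\tag{5.5}$$

**LEMMA 5.2.** *Algorithm 5.1 solves (GP), with $O(n\log N)$ evaluations and $O(m+n\log N)$ executions of Step 1.*

PROOF. By Lemmas 5.1 and 4.2, there are $O(n\log N)$ successful tests and evaluations, and only $O(m+n\log N)$ forms are ever current. It remains to count the replacements of $(\pi^0,M)$.

Call any of these forms *live* if $|\ell(\pi^0)|\le KM$, and *dead* otherwise. A replacement moves $\pi^0$ by at most $3M$ and divides $M$ by at least $K^5$. Since $KM-3m\Delta M\ge KM/2$, dead forms stay dead.

A replacement in Step 2 kills the form that caused it. Before the replacement, $|\ell(\pi^0)|\le M+2m\Delta M\le KM$. Afterwards the threshold is $K^2\delta<|\ell(\pi)|$.

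After a replacement in Step 4, all forms in $S$ are live by (5.3). The next replacement reduces the radius to at most $\rho/K^2$, and so the threshold to at most $\rho/K$. By (5.2) and $1+m\Delta<K$, it kills a form of that set $S$.

Of any two consecutive replacements, therefore, at least one kills a form. Hence there are $O(m+n\log N)$ replacements, and the algorithm stops.

At termination $\rho=0$. Then $\pi'$ maximizes $D_G$ by (5.5), and $D(\pi')=D_G(\pi')$ by Lemma 4.2(iii). So the output exists and is optimal for (LP-$G$), and Lemma 2.1 applies. □

PROOF OF THEOREM 1.3. Scale as in the proof of Theorem 1.1 and run Algorithm 5.1. We must implement Step 1 and the output step.

For Step 1, put $\eta=\delta/K$ and substitute $p=\pi^0+\eta q$. The region $Q$ becomes $e_j\le q_j\le2K^{12}$, where $e_j=\max\{-\pi_j^0/\eta,-2K^{12}\}$. Up to an additive constant, $D_G(p)/\eta$ equals
$$q\cdot b+\sum_{i,j}d_{ij}\min\{0,r_{ij}-a_i\cdot q\},\qquad r_{ij}=(\gamma_{ij}-a_i\cdot\pi^0)/\eta.\tag{5.6}$$

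On this region $|a_i\cdot q|\le K^{13}$. Truncating each $r_{ij}$ to $[-K^{13},K^{13}]$ therefore changes (5.6) only by a constant. Now round the $r_{ij}$ and $e_j$ up to integers, which takes $O(\log K)$ operations each by bisection. Rounding the $r_{ij}$ changes (5.6) by at most $nN$ at any point. Rounding the $e_j$ lowers its maximum by at most $2mn\Delta N$.

A maximizer of the rounded problem thus loses at most $2nN+2mn\Delta N\le K$ in (5.6), that is, at most $\delta$ in $D_G$. Such a maximizer is an optimal dual solution of
$$\text{Min}\Big\{\sum_{i,j}r_{ij}z_{ij}+\sum_j\big(2K^{12}v_j^+-e_jv_j^-\big)\ \Big|\ \sum_{i,j}a_iz_{ij}+v^+-v^-=b,\ 0\le z\le d,\ v^\pm\ge0\Big\}.$$
Its data are integers of absolute value at most $K^{13}$, and $\log K=O(\Lambda+\log m)$.

For the output step, minimize over the feasible region of (LP-$G$) the sum of all slacks that complementary slackness with $\pi'$ requires to vanish. The costs are integers of absolute value at most $m\Delta+1$. The remaining work consists of the eliminations in Step 3 and $O(m^2)$ operations per pass. □

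*Remark 5.3.* The randomized method of Cohen, Lee and Song [2], with the usual conversion to an exact solution, takes $O(k^{2.38}L)$ expected operations on a linear program with $O(k)$ rows and columns whose integer data and subdeterminants are bounded by $2^L$. With this solver and fast Gaussian elimination, Theorem 1.3 gives $O(m^{3.38}\log^2(m\Delta B/\epsilon))$ expected arithmetic operations, whatever the function values.

## 6. Lower Bounds on the Number of Evaluations

PROOF OF THEOREM 1.4. Let $f$ be a convex piecewise linear function whose set of minimizers is a bounded interval $J$ of positive length. Let $J'$ be a closed interval, possibly a point, in the interior of $J$. Consider the continuous function that is 0 outside $J$, is 1 on $J'$, and is affine on the two gaps. Subtracting a sufficiently small positive multiple of it from $f$ preserves convexity, changes no value outside the interior of $J$, and makes $J'$ the set of minimizers. Call this *narrowing* $f$ to $J'$.

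An adversary starts with $f(t)=\operatorname{dist}(t,[0,B])$. On each query, it narrows $f$ to an interval of length $|J|/4$ that misses the query point, and then answers. After $q$ queries we have $|J|=B4^{-q}$. Any interior point of $J$ can still be made the unique minimizer, consistently with all answers.

For the integer problem on $[0,B]^n$, use one adversary for each variable. The algorithm cannot stop while some $|J|\ge3$, since that interval has two integers in its interior. This gives the bound $n\log_4(B/3)$.

For the continuous problem, let $r=\lfloor(n-1)/2\rfloor$ and take the polytope
$$0\le x_i\le B\quad(i=1,\dots,n),\qquad x_n=\Delta\sum_{j=1}^r(x_{2j}-x_{2j-1}).$$
Its matrix consists of signed unit rows and one further row taken with both signs. Its largest subdeterminant is therefore $\Delta$.

Let $f_i=0$ for $i>2r$. For each $j\le r$, a single adversary, with interval $J_j$, answers the queries to both $f_{2j-1}$ and $f_{2j}$. After $q$ queries in all, convexity of the exponential gives $\sum_j|J_j|\ge rB4^{-q/r}$. Suppose the algorithm stops with
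$$q<r\log_4\frac{r\Delta B}{6\epsilon}.\tag{6.1}$$
Then $\tau=3\epsilon/(\Delta\sum_j|J_j|)$ is less than $1/2$.

Complete the instance in two ways. In the first, narrow both $f_{2j-1}$ and $f_{2j}$ to the midpoint $t_j$ of $J_j$. In the second, narrow $f_{2j-1}$ to $t_j$ and $f_{2j}$ to $t_j+\tau|J_j|$. In both cases the unique minimizers of $f_1,\dots,f_{2r}$ extend to a feasible point. Hence every optimum has $x_n=0$ in the first instance and $x_n=3\epsilon$ in the second. No output is $\epsilon$-accurate for both.

So (6.1) is impossible. Since $n\le4r$ and $r\Delta B/(6\epsilon)\ge2$, its right side is $\Omega(n\Lambda)$. □

## 7. Concluding Remarks and Possible Extensions

For $n\ge3$ and $\epsilon\le\min\{1,B/12\}$, Theorems 1.1 and 1.4 determine the deterministic evaluation complexity of the continuous problem as $\Theta(n\log(n\Delta B/\epsilon))$. Both $n$ and $\Delta$ are needed inside the logarithm. We have not treated lower bounds for randomized algorithms.

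Our reduction solves more linear programs than that of [10]. We do not know whether their number can be made polylogarithmic in $n\Delta B/\epsilon$, independently of the function values, while their size stays nearly linear.

For the integer problem with a general matrix, the final 0–1 program in Theorem 1.2 still has size proportional to $\Delta$. Our weights come from linear programming duality, so the method does not apply to that step.
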